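# A short proof of sparse recovery from folded and wrapped images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grant and Indyk showed that an $n$-pixel image can be sensed by applying a random discretized affine map and then folding or wrapping the result onto a small array. For each fixed image, $O(k\log n)$ such measurements give the $\ell_\infty/\ell_1$ sparse recovery guarantee with high probability, and the folding maps are Lipschitz. We give a shorter, self-contained proof for the same maps and the same estimator. Both constructions are handled by one counting lemma: the displacement between two distorted pixels is unlikely to lie in any well-separated grid through the origin. We also give a short proof of their impossibility result for continuous maps.

## 1 Introduction

In compressive sensing, an image $x\in\mathbb R^n$ is observed only through a short vector $Ax$ of linear measurements. The $\ell_\infty/\ell_1$ guarantee asks for an estimate $x^*$, computed from $Ax$, such that

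$$\|x-x^*\|_\infty\le \mathrm{Err}_k(x)/k,\qquad\text{where } \mathrm{Err}_k(x)=\min_{k\text{-sparse }x'}\|x-x'\|_1 .$$

Hashing achieves this with $O(k\log n)$ measurements [CM04]. One hashes the pixels to $m=O(k)$ sensors, records the total at each sensor, repeats $O(\log n)$ times, and takes medians. The usual analysis needs *universality*: any two pixels should collide with probability $O(1/m)$.

A generic hash function scatters neighboring pixels, which makes it hard to realize in hardware. Grant and Indyk [GI13] proposed two geometric alternatives. Both first distort the image at random. *Distort-and-Wrap* then reduces the coordinates modulo $\sqrt m$, while *Distort-and-Fold* folds the image like a sheet of paper. The main result of [GI13] is that both support the guarantee above. Folding is the harder case, since it is Lipschitz but not universal.

### 1.1 Our contribution

We reprove this result with no change to the constructions. Images and sensor arrays are square, and the image is fixed before the maps are drawn. The proof rests on two observations.

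- **A single count bounds all collisions.** For two pixels at distance $D$, the displacement after distortion is nonzero, has length $O(D)$, and takes each value with probability $O(1/D^2)$. A grid through the origin with spacing at least $\delta$ has $O(D^2/\delta^2)$ nonzero points of length $O(D)$. The displacement therefore hits the grid with probability $O(1/\delta^2)$, whatever $D$ is.

- **Folding acts like wrapping, unless the pixel being estimated lands near a crease.** Once we condition on where that pixel lands between the creases, the displacements that cause a collision form a fixed grid through the origin. With probability at least $15/16$, its spacing is $\Omega(\sqrt m)$.

The proof for folding in [GI13] separates near pixels from far ones. For near pixels, it bounds the probability of sharing a distorted coordinate, sums this bound over shells, applies Markov's inequality to the resulting count, and treats the remaining near pixels separately. For far pixels, it repeats the modular case analysis used for wrapping. We need none of these steps, and we never distinguish near pixels from far ones.

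The complete proof is in Section 2, and the main statement is Theorem 2.7. Two supplements, neither needed for that theorem, cover the remaining claims in the theorems of [GI13]. Section 3 shows that Lipschitz maps that keep pixel areas bounded below cannot be continuously universal, for suitably large $m$ and $n$. The appendix gives the universality constant $77$ for wrapping when $m\le n$, where [GI13] states $91$.

### 1.2 Related work

The constructions and the qualitative results are due to Grant and Indyk [GI13]; see also [Gra13]. We use the numbering of their December 2012 manuscript, and we know of no later simplification. From their analysis we keep the decomposition of a displacement into three independent terms, together with the remark that two of these terms are well spread. Section 3 keeps their plan of charging area to creases, but uses Green's theorem in place of their ray-shooting argument.

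The median estimator and its analysis are those of Cormode and Muthukrishnan [CM04]. Using a random shift to keep a point away from cell boundaries is a standard device, related to the shifting strategy of Hochbaum and Maass [HM85]. Gupta, Indyk, Price and Rachlin [GIPR11] use it in compressive sensing to keep small objects inside grid cells. Earlier work on Lipschitz hashing includes [LS96, IMRV97].

### 1.3 Notation

Let $N=\sqrt n\ge2$ and $s=\sqrt m\ge 1$ be integers, and write $[N]=\{0,\dots,N-1\}$. *Pixels* are the points of $[N]^2$, and *sensors* are the points of $[s]^2$. The sparsity $k$ is an integer with $1\le k\le n$. A set of integers is *$\delta$-separated* if its distinct elements differ by at least $\delta$. Lipschitz constants refer to Euclidean distance, and logarithms are in base 2.

## 2 Sparse recovery by distortion, wrapping and folding

### 2.1 From collisions to recovery

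Let $h_1,\dots,h_T$ be independent copies of a random map $h:[N]^2\to[s]^2$. For each map we measure the sum of the pixels sent to each sensor, for a total of $mT$ measurements. The estimate of pixel $P$ is

$$x^*_P=\operatorname*{median}_{1\le t\le T}\ \sum_{Q:\,h_t(Q)=h_t(P)}x_Q. \tag{1}$$

The next lemma is the argument of [CM04], with an exceptional event allowed.

**Lemma 2.1.** *Fix $x\in\mathbb R^n$ and a pixel $P$. Suppose that there is an event $E$ with $\Pr[E]\ge 15/16$ and*

$$\Pr[E\text{ and }h(Q)=h(P)]\le \frac1{32k}\qquad\text{for every }Q\ne P.$$

*Then $\Pr\big[\,|x_P-x_P^*|>\mathrm{Err}_k(x)/k\,\big]\le 2^{-T/2}$.*

*Proof.* Put $\tau=\mathrm{Err}_k(x)/k$, and let $S$ index $k$ entries of $x$ of largest magnitude. With probability at most $1/32$, the event $E$ holds and some pixel of $S\setminus\{P\}$ collides with $P$. The variable

$$Y=\mathbf 1_E\sum_{Q\notin S\cup\{P\}:\ h(Q)=h(P)}|x_Q|$$

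has mean at most $\tau/32$, so $\Pr[Y>\tau]\le1/32$. (If $\tau=0$, then $Y=0$.) Each sum in (1) therefore misses $x_P$ by more than $\tau$ with probability at most $\frac1{16}+\frac1{32}+\frac1{32}=\frac18$. The median misses only if at least $T/2$ of the sums do. By a union bound over subsets of the trials, this has probability at most $2^T8^{-T/2}=2^{-T/2}$. ∎

### 2.2 The maps and the counting lemma

**Definition 2.2** ([GI13]). Choose $\lambda_1,\lambda_2,\lambda_3\in[N]$ and $\rho_1,\rho_2\in[s]$ uniformly and independently, and put $g_i(u)=\lfloor\lambda_iu/N\rfloor$. The *distortion* $f=(f_1,f_2)$ is

$$f(p_1,p_2)=\big(p_1+g_1(p_1)+g_3(p_1+p_2),\ \ p_2+g_2(p_2)+g_3(p_1+p_2)\big).$$

Let $\mathrm{fold}:\mathbb Z\to[s]$ be the function of period $2s$ whose values at $0,1,\dots,2s-1$ are $0,1,\dots,s-1,s-1,\dots,1,0$. The two hash functions are:

- *Distort-and-Wrap:* $h(P)=\big(f_1(P)\bmod s,\ f_2(P)\bmod s\big)$.
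- *Distort-and-Fold:* $h(P)=\big(\mathrm{fold}(f_1(P)+\rho_1),\ \mathrm{fold}(f_2(P)+\rho_2)\big)$.

For distinct pixels $P$ and $Q$, we write $\Delta=(\Delta_1,\Delta_2)=f(Q)-f(P)$ for their displacement after distortion.

**Lemma 2.3.** *Let $D=\|Q-P\|_\infty>0$. Every distortion satisfies $0<\|\Delta\|_\infty\le4D$ and $\|\Delta\|_2\le4\|Q-P\|_2$. Moreover, $\Pr[\Delta=v]\le15/D^2$ for every $v\in\mathbb Z^2$.*

*Proof.* Write $Q-P=(a,b)$. The statement is unchanged by exchanging $P$ with $Q$, or by exchanging the two coordinates. So we may assume that $a=D\ge|b|$. Put $(t_1,t_2,t_3)=(a,b,a+b)$. Then

$$\Delta=(a+Z_1+Z_3,\ \ b+Z_2+Z_3),$$

where $Z_i$ is the increment of $g_i$ over a fixed step of signed length $t_i$. The integer $Z_i$ depends only on $\lambda_i$ and satisfies $|Z_i-\lambda_it_i/N|<1$. This has two consequences.

First, $Z_i$ lies between $0$ and $t_i$, inclusive. As $t_1,t_3\ge0$, we get

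$$0<\Delta_1\le3a+|b|,\qquad |\Delta_2|\le a+3|b|,$$

and both norm bounds follow.

Second, if $t_i\neq0$, then the value of $Z_i$ confines $\lambda_i$ to an open interval of length $2N/|t_i|$. Hence

$$\Pr[Z_i=z]\le \frac2{|t_i|}+\frac1N\qquad\text{for every }z. \tag{2}$$

One of $|t_2|,|t_3|$ is at least $a/2$, and $a<N$. Applying (2) to that term, with the other one fixed, gives $\Pr[\Delta_2=v_2]\le5/a$. Fixing $\lambda_2,\lambda_3$ determines $\Delta_2$, and (2) applied to $Z_1$ then gives $\Pr[\Delta_1=v_1\mid\lambda_2,\lambda_3]\le3/a$. The product of these two bounds is $15/D^2$. ∎

**Lemma 2.4.** *Let $L_1,L_2\subseteq\mathbb Z$ be fixed $\delta$-separated sets containing $0$. For any distinct pixels $P,Q$,*

$$\Pr[\Delta\in L_1\times L_2]\le 1920/\delta^2 .$$

*Proof.* Let $j=\lfloor4D/\delta\rfloor$. Each $L_i$ has at most $2j+1$ points in $[-4D,4D]$. Since $\Delta\ne0$, it can take at most

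$$(2j+1)^2-1\le8j^2\le128D^2/\delta^2$$

values in $L_1\times L_2$. Each value has probability at most $15/D^2$. ∎

### 2.3 Collisions under wrapping

**Theorem 2.5** (cf. [GI13, Theorem 2.11]). *Distort-and-Wrap is universal: $\Pr[h(P)=h(Q)]\le1920/m$ for all distinct pixels $P,Q$.*

*Proof.* Apply Lemma 2.4 with $L_1=L_2=s\mathbb Z$. ∎

### 2.4 Collisions under folding, and the main theorem

**Lemma 2.6.** *Let $h$ be a Distort-and-Fold map. For each pixel $P$ there is an event $E$ with $\Pr[E]\ge15/16$ such that*

$$\Pr[E\text{ and }h(Q)=h(P)]\le2^{23}/m\qquad\text{for every }Q\neq P.$$

*Proof.* Let $U_i=(f_i(P)+\rho_i)\bmod s$. For every fixed $f$, the pair $U=(U_1,U_2)$ is uniform on $[s]^2$. Thus $U$ is independent of $f$.

We have $\mathrm{fold}(u')=\mathrm{fold}(u)$ exactly when $u'\equiv u$ or $u'\equiv-1-u\pmod{2s}$. Hence $h(Q)=h(P)$ exactly when $\Delta\in L_1\times L_2$, where

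$$L_i=2s\mathbb Z\ \cup\ (2s\mathbb Z-2U_i-1).$$

The set $L_i$ contains $0$, and its gaps alternate between $2U_i+1$ and $2s-2U_i-1$.

Put $r=\lfloor s/64\rfloor$, and let $E$ be the event that $r\le U_i\le s-1-r$ for both $i$. It fails with probability at most $4r/s\le1/16$. On $E$, all gaps are at least $2r+1>s/64$. Conditioning on a value of $U$ in $E$ fixes $L_1,L_2$ and leaves the distribution of $f$ unchanged. So Lemma 2.4 bounds the conditional probability of a collision by $1920\cdot64^2/m<2^{23}/m$. ∎

**Theorem 2.7** (cf. [GI13, Theorem 2.13 and Proposition 2.10]). *Let $m\ge2^{28}k$ and $T\ge4\log n$. Let $h_1,\dots,h_T$ be independent Distort-and-Fold maps, or independent Distort-and-Wrap maps. For every fixed $x\in\mathbb R^n$ and every pixel $P$, the estimator (1) satisfies*

$$\Pr\big[\,|x_P-x^*_P|>\mathrm{Err}_k(x)/k\,\big]\le 1/n^2 .$$

*In particular, $O(k\log n)$ measurements give the $\ell_\infty/\ell_1$ guarantee with probability at least $1-1/n$. Moreover, every Distort-and-Fold map is $4$-Lipschitz.*

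*Proof.* We have $2^{23}/m\le1/(32k)$. The hypothesis of Lemma 2.1 therefore holds for folding by Lemma 2.6, and for wrapping by Theorem 2.5 with $E$ the certain event. This gives failure probability at most $2^{-T/2}\le n^{-2}$ for each pixel. A union bound covers all $n$ pixels, and the smallest admissible $m$ and $T$ have $mT=O(k\log n)$.

Finally, $f$ is $4$-Lipschitz by Lemma 2.3, and $\mathrm{fold}$ is $1$-Lipschitz. ∎

## 3 Locality rules out continuous universality

We recall the continuous setting of [GI13, Section 3]. Let $h:[N]^2\to[0,s]^2$. Each of the $(N-1)^2$ unit squares of the grid gives a *cell*, namely the convex hull of the images of its four corners. Two cells *collide* if their interiors meet, and they are *neighbors* if their unit squares share an edge.

The map $h$ is *$C_1$-approximately locally isometric* if it is $C_1$-Lipschitz and every cell has area at least $1/C_1$. A distribution on maps is *continuously $C_2$-universal* if the cells of any two distinct squares collide with probability at most $C_2/m$.

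**Theorem 3.1** (cf. [GI13, Theorem 3.4]). *Let $C_1,C_2\ge1$, $s>100C_1^2C_2$ and $N-1>40C_1^2s$. No distribution on $C_1$-approximately locally isometric maps is continuously $C_2$-universal.*

*Proof.* Fix such a map. Call a cell *good* if it has four neighbors and no two of these five cells collide. Let $B$ be the number of cells that are not good, out of $K=(N-1)^2$.

Let $R$ be a good cell. Its *sides* are the four segments, possibly of length zero, that join the images of consecutive corners. Each side lies in $R$ and in the corresponding neighbor. Two cells that do not collide are separated by a line containing their intersection. So each side lies in $\partial R$, and a side of positive length has $R$ and the neighbor in opposite half-planes. No two sides overlap in a segment of positive length, since otherwise three cells would lie pairwise in opposite half-planes of one line.

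The sides thus form a nonconstant closed path in $\partial R$ that retraces no segment. Such a path goes around $\partial R$ exactly once. Orient it counterclockwise. By Green's theorem, the area of $R$ is the sum of $\int u\,dv$ over its sides, where $(u,v)$ are the coordinates of $[0,s]^2$.

Add these identities over all good cells. A side shared by two good cells occurs with opposite orientations and cancels. At most $4B$ terms remain, each at most $C_1s$ in absolute value. Hence $(K-B)/C_1\le4BC_1s$, and so $B/K\ge1/(5C_1^2s)$.

On the other hand, at most $4(N-1)$ cells lack a neighbor, and five cells form ten pairs. Continuous $C_2$-universality would therefore give

$$\frac{\mathbb E[B]}K\le\frac4{N-1}+\frac{10C_2}{s^2}<\frac1{5C_1^2s},$$

a contradiction. ∎

## A Appendix: the universality constant for wrapping

Theorem 2.11 of [GI13] states the constant $91$, in the dimension-reducing range $m\le n$ that its proof uses. Counting one coordinate at a time, as is done there, sharpens Theorem 2.5 in that range.

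**Proposition A.1.** *If $m\le n$, then Distort-and-Wrap satisfies $\Pr[h(P)=h(Q)]\le77/m$ for all distinct pixels $P,Q$.*

*Proof.* Keep the notation of the proof of Lemma 2.3, with $a\ge|b|$. Suppose $t=|t_i|>0$, and note that $t\le2N$ and $s\le N$. By (2), the variable $Z_i$ lies in a given residue class modulo $s$ with probability at most

$$\Big(\Big\lfloor\frac ts\Big\rfloor+1\Big)\Big(\frac2t+\frac1N\Big)\le\psi(t):=\frac{\max\{7,\ 1+2s/t\}}{s}.$$

Here the term $7$ covers $t\ge s$, and the other term covers $t<s$.

Let $d=\max\{|b|,a+b\}$, so that $a/2\le d\le2a$. Treating $\Delta_2$ and then $\Delta_1$ as in Lemma 2.3 bounds the collision probability by $\psi(d)\psi(a)$. Since $0<\Delta_1\le2a+d$, a collision is possible only if $2a+d\ge s$. In that case $\max\{a,d\}\ge s/3$ and $\min\{a,d\}\ge s/5$. Therefore $\psi(a)\psi(d)\le7\cdot11/m$. ∎

*Remark.* The manuscript of [GI13] uses (2) with $1/|t_i|$ in place of $2/|t_i|$, and that stronger bound can fail. For $N=16$, $p_1=2$ and $a=6$, we have $Z_1=3$ for $\lambda_1=6,7,8,9$, while $4/16>1/6+1/16$. Proposition A.1 shows that the constant stated there is nevertheless valid.
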